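# Persistence with respect to symmetric sets of linear predictors and the necessity of sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A response $Y$ is to be predicted from $m=n^\alpha$, $\alpha>1$, explanatory variables on the basis of $n$ i.i.d. observations, nearly as well as by the best linear predictor with coefficients in a set $B^n$. Greenshtein and Ritov asked how large $B^n$ may be, and treated sparse vectors and $l_1$ balls. We answer the question for every set that is invariant under relabeling of the variables. For normal observations with bounded variances and arbitrary unknown covariance, a persistent procedure exists if and only if every member of $B^n$ is the sum of a constant vector, a vector with $o(n/\log n)$ non-zero entries, and a vector of sorted $l_1$ norm $o(\sqrt n)$. The minimax regret of every such set is given, up to absolute constants and a term of order $1/n$, by an explicit sorted concave index. When the index tends to zero more slowly than $1/n$, the formula is asymptotically exact, unless the bulk of the coefficients contributes to it. One procedure attains these bounds for all sets simultaneously, and the lower bounds apply to non-linear procedures as well. With non-linear predictors allowed, the same characterization holds for arbitrary distributions with bounded entries.

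Running head: Necessity of sparsity. Key words: Aggregation, minimax regret, permutation invariance, persistence, sorted $l_1$ norm.

## 1 Introduction

The theory of prediction with more variables than observations starts from a structural restriction on the coefficients, and the restriction is nearly always a form of sparsity. This choice has been described as a bet (Friedman et al., 2004). When the variables come with an order or a grouping there are other natural restrictions. When nothing distinguishes one variable from another, one may still wonder whether some entirely different restriction would serve. We show that there is none, and we compute the cost of each restriction that does serve.

Let $Z^1,\dots,Z^n$ be i.i.d. copies of $Z=(Y,X)\sim F$, where $X\in R^m$. A procedure is a possibly randomized rule that produces a function $\hat f$ from the sample. It is linear if $\hat f(x)=\hat\beta\cdot x$. Write

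$$L_F(f)=E_F(Y-f(X))^2,\qquad L_F(\beta)=E_F(Y-\beta\cdot X)^2,\qquad L_F(B)=\inf_{\beta\in B}L_F(\beta).$$

We use the triangular array of Greenshtein and Ritov (2004), in which the family $\mathcal F^n$ of distributions and the set $B^n\subset R^m$ depend on $n$.

**Definition 1** *A sequence of procedures is persistent with respect to $B^n$ if $(L_{F_n}(\hat f)-L_{F_n}(B^n))_+\to0$ in probability, whatever the choice of $F_n\in\mathcal F^n$. The minimax regret of a non-empty set $B$ is*

$$R_n(B)=\inf_{\hat f}\sup_{F\in\mathcal F^n}\big[EL_F(\hat f)-L_F(B)\big].$$

**Remark 1** A procedure is not charged for beating the best member of $B^n$. For procedures with values in $B^n$ the definition is the original one. It is never assumed that the regression function belongs to $B^n$.

Unless stated otherwise, we assume $\log(em)\le n$ and the following condition.

**N:** $\mathcal F^n$ consists of all centered normal distributions with $EY^2\le1$ and $EX_j^2\le1$, $j=1,\dots,m$.

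Call $B$ *symmetric* if it contains every rearrangement of each of its members. No convexity or sign invariance is required. Put

$$w_j=\log(em/j),\qquad \lambda_j=\sqrt{2w_j/n},\qquad \phi(y,\lambda)=\lambda^2-(\lambda-y)_+^2 .$$

Given $\beta$ and a center $c\in R$, let $y_1\ge\dots\ge y_m$ be the ordered values of $|\beta_j-c|$, and let

$$\Psi_c(\beta)=\sum_{j=1}^m\phi(y_j,\lambda_j). \tag{1}$$

When no center is mentioned, $c$ is the median, that is, the $\lceil m/2\rceil$-th smallest entry of $\beta$. We then write $\Psi(\beta)$, and $\Psi(B)=\sup_{\beta\in B}\Psi(\beta)$. There are three main conclusions.

1. For every symmetric $B$, the regret $R_n(B)$ has the order of $\min\{1,\Psi(B)\}$, up to a term of order $1/n$. For a wide class of sets, $R_n(B^n)/\Psi(B^n)\to1$ (Theorem 4).

2. For $m=n^\alpha$, symmetric sets admit a persistent procedure if and only if their members have the form
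$$\text{constant vector}\;+\;\text{vector with }o(n/\log n)\text{ non-zero entries}\;+\;\text{vector with }\|\cdot\|_*=o(\sqrt n).$$
Here $\|x\|_*=\sum_j\sqrt{w_j}\,|x|_{(j)}$, with the absolute entries in decreasing order (Theorem 5).

3. Up to absolute constants, one procedure is best among all those that treat the variables alike, simultaneously for every $\beta$ (Theorem 2 and Corollary 1).

**Remark 2** Since $\|x\|_1\le\|x\|_*\le\sqrt{\log(em)}\,\|x\|_1$, the second conclusion says that the two types of sets considered by Greenshtein and Ritov are essentially the only ones. Some symmetry is needed for such a statement, since under **N** every linear subspace of dimension $o(n)$ admits a persistent procedure.

Earlier work proceeds one family of sets at a time. Juditsky and Nemirovski (2000) and Bartlett, Mendelson and Neeman (2012) study $l_1$ balls. Minimax orders for sparse vectors and $l_q$ balls are given by Raskutti, Wainwright and Yu (2011) and Verzelen (2012). The closest results to ours are those of Rigollet and Tsybakov (2011) and Wang et al. (2014). They combine aggregation over subsets with Maurey's sampling argument, and adapt, up to constants, to $l_q$ balls with $q\le1$. We use the same combination for our upper bound. Lecué and Mendelson (2017) give upper bounds for regularization by permutation invariant norms. Exact constants have been obtained in correctly specified models with orthogonal or independent variables (Donoho and Johnstone, 1994; Su and Candès, 2016; Guo et al., 2024). Ng (2004) and Abbe and Boix-Adserà (2022) use the invariance of a procedure to derive lower bounds for particular targets. We know of no earlier characterization, or formula for the regret, that covers all symmetric sets.

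The ingredients of (1) are familiar as penalties. The weights $\lambda_j$ and the norm $\|\cdot\|_*$ are essentially those of SLOPE (Bogdan et al., 2015). The function $\phi$ belongs to the MCP family of Zhang (2010), and the two were combined by Feng and Zhang (2019). Here the combination arises as the value of a minimax problem.

Section 2 explains where $\Psi$ comes from and treats least squares. Section 3 contains the matching upper and lower bounds. Section 4 derives the characterization and extends it to other families of distributions.

Below, $C$ and $c_0$ are positive absolute constants, $C_\epsilon$ depends only on $\epsilon$, and $\mathbf 1=(1,\dots,1)$. We drop the index $F$ when it is clear.

## 2 Motivating and exploring the index $\Psi$

The function $\phi$ has two representations:

$$\phi(y,\lambda)=\inf_{0<q\le1}\big[y^2(1/q-1)+q\lambda^2\big]=\max_{0\le u\le y}\big[2u\lambda-u^2\big]. \tag{2}$$

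The first is the cost of keeping a coefficient of size $y$ with probability $q$, when each kept variable costs $\lambda^2$. The second is the gain from a coefficient of size at most $y$ on a variable whose correlation with $Y$ is $\lambda$. The first will give the upper bounds and the second the lower bound.

Note that $\phi$ is non-decreasing in both arguments. It is concave, hence subadditive, in $y$, and

$$\lambda\min(y,\lambda)\le\phi(y,\lambda)\le\min(2y\lambda,\lambda^2),\qquad \phi(y,\kappa\lambda)\ge\kappa^2\phi(y,\lambda)\quad(0\le\kappa\le1). \tag{3}$$

In particular, the terms of (1) are non-increasing in $j$.

For $K\subset\{1,\dots,m\}$, let $V_K$ be the span of $\mathbf 1$ and the unit vectors $e_j$, $j\in K$. Let $\pi$ be the probability on subsets with $\pi(K)$ proportional to $2^{-|K|}\binom m{|K|}^{-1}$. Denote the Kullback–Leibler divergence by $D(\rho\|\pi)$, and recall that for every function $H$,

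$$E_\rho H\le D(\rho\|\pi)+\log E_\pi e^{H}. \tag{4}$$

The next lemma is Maurey's argument with unequal sampling probabilities.

**Lemma 1** *For every $\beta$ and every center $c$ there are a probability $\rho$ on subsets, vectors $\beta^K\in V_K$ with $E_\rho\beta^K=\beta$, and a number $0\le v\le\Psi_c(\beta)$, such that for every distribution $F$ with finite second moments*

$$E_\rho L_F(\beta^K)\le L_F(\beta)+v\max_jE_FX_j^2 . \tag{5}$$

*Moreover, with $Q=E_\rho|K|$,*

$$v+\frac2nD(\rho\|\pi)\le\Psi_c(\beta)+\frac{6Q+2}n,\qquad \frac Qn\le\sum_j\frac{\phi(y_j,\lambda_j)}{w_j}. \tag{6}$$

**Proof.** Label the variables so that $|\beta_j-c|=y_j$. Include each $j$ in $K$ independently, with probability $q_j=\min(1,y_j/\lambda_j)$, and let

$$\beta^K=c\mathbf 1+\sum_{j\in K}\frac{\beta_j-c}{q_j}e_j .$$

Indices with $y_j=0$ are omitted from the sums below. By independence, (5) holds with $v=\sum y_j^2(1/q_j-1)$. The infimum in (2) is attained at $q_j$, so

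$$v+\sum q_j\lambda_j^2=\Psi_c(\beta).$$

Also $q_j\lambda_j^2\le\phi(y_j,\lambda_j)$, which gives the second part of (6).

Using $\log\binom mk\le k\log(em/k)$, and the concavity of the right side in $k$, we obtain

$$D(\rho\|\pi)\le\sum_jq_j\log\frac{em\,q_j}{Q}+(Q+1)\log2 .$$

If $j/2\le i\le j$, then $y_i\ge y_j$ and $\lambda_i\le2\lambda_j$, so $q_i\ge q_j/2$. Hence $Q\ge jq_j/4$, and $D(\rho\|\pi)\le\sum q_jw_j+3Q+1$. This gives the first part of (6). □

Let $\hat L$ be the empirical risk. By least squares over $B^n$ we mean any $\hat\beta\in B^n$ that minimizes $\hat L$ over $B^n$ to within $1/n$.

**Theorem 1** *Suppose that $\log m=o(n)$, $0\in B^n$ and $\Psi(B^n)\to0$. Then least squares over $B^n$ is persistent.*

**Proof.** Let $\xi_K\ge0$ be the smallest number such that $\hat L^{1/2}\ge(1-\xi_K)L^{1/2}$ on $V_K$. The smallest singular value of an $n\times d$ standard normal matrix is below $\sqrt n-\sqrt d-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). The variables $Y$ and $\theta\cdot X$, $\theta\in V_K$, span a space of dimension at most $|K|+2$. Therefore

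$$E\exp\{n\xi_K^2/8-(|K|+2)/4\}\le2 .$$

With probability at least $1-2/n$, the $\pi$-average of these exponentials is at most $n$. On that event, (4) and (6) give $E_\rho\xi_K^2\le\delta_n^2$ for all the probabilities $\rho$ attached to members of $B^n$, where

$$\delta_n^2=C\big[\Psi(B^n)+\log(en)/n\big]\to0.$$

With probability tending to one, all empirical second moments of the $X_j$ are also at most 2. On both events, (5), Jensen's inequality and the Cauchy–Schwarz inequality give, for all $\beta\in B^n$,

$$\sqrt{\hat L(\beta)+2\Psi(B^n)}\ge E_\rho\Big[(1-\xi_K)\sqrt{L(\beta^K)}\Big]\ge\sqrt{L(\beta)}-\delta_n\sqrt{L(\beta)+\Psi(B^n)} .$$

Since $L(B^n)\le L(0)\le1$, comparison with a non-random near minimizer of $L$ shows that $\hat L(\hat\beta)\le L(B^n)+o_p(1)$. Substituting $\beta=\hat\beta$ completes the proof. □

## 3 A single procedure and its optimality. The normal case.

Least squares requires knowledge of $B^n$. We now give a procedure that does not, and whose regret has the right constant.

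**Theorem 2** *For every $\epsilon>0$ there is a linear procedure $\hat\beta$, depending only on $\epsilon,n,m$, such that for every $F\in\mathcal F^n$, every $\beta\in R^m$ and every center $c$,*

$$E\big(L_F(\hat\beta)-L_F(\beta)\big)_+\le\sum_{j=1}^m\Big(1+\epsilon+\frac{C_\epsilon}{w_j}\Big)\phi(y_j,\lambda_j)+\frac{C_\epsilon}n .$$

The proof needs a lemma and a proposition. We also use the following classical formula (see Breiman and Freedman, 1983). Suppose $F$ is centered normal, $V$ is a subspace, and the variables $\theta\cdot X$, $\theta\in V$, span a space of dimension $d$. Then least squares over $V$, based on $\ell\ge d+2$ observations, has expected risk

$$L(V)\Big(1+\frac d{\ell-d-1}\Big). \tag{7}$$

**Lemma 2** *Let $r$ be the correlation of a non-singular centered normal pair, and let $\hat r$ be the uncentered sample correlation of $\nu\ge2$ independent copies. Put $\Delta=-\log(1-r^2)$ and $\hat\Delta=-\log(1-\hat r^2)$. There is a standard exponential variable $\mathcal E$ such that*

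$$\big(\hat\Delta^{1/2}-\Delta^{1/2}\big)^2\le\frac{2\mathcal E}{\nu-1}.$$

**Proof.** For a positive definite $2\times2$ matrix $S$, let $z(S)$ be half the logarithm of its condition number. Then $\cosh^2z(S)=(\mathrm{tr}\,S)^2/(4\det S)$. The function $\omega(z)=\sqrt{2\log\cosh z}$ is increasing on $[0,\infty)$. It is subadditive, because

$$\omega(z)^2/z^2=2\int_0^1z^{-1}\tanh(tz)\,dt$$

is decreasing.

Let $\Sigma$ be the covariance matrix of the pair, and let $\hat\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$ be the matrix of sums of products, where $S$ is standard Wishart. By the inequality of arithmetic and geometric means,

$$\Delta^{1/2}=\min_A\omega(z(A\Sigma A)),$$

where $A$ ranges over positive diagonal matrices. The same holds for $\hat\Delta$ and $\hat\Sigma$. Since $\hat\Sigma$ lies between $\lambda_{\min}(S)\Sigma$ and $\lambda_{\max}(S)\Sigma$, we have $|z(A\hat\Sigma A)-z(A\Sigma A)|\le z(S)$. Hence

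$$\big(\hat\Delta^{1/2}-\Delta^{1/2}\big)^2\le\omega(z(S))^2=-\log U,\qquad U=\frac{4\det S}{(\mathrm{tr}\,S)^2}.$$

This $U$ is the sphericity statistic of Mauchly (1940). The eigenvalues $x_1>x_2$ of $S$ have density proportional to $(x_1x_2)^{(\nu-3)/2}(x_1-x_2)e^{-(x_1+x_2)/2}$. Changing variables to $x_1+x_2$ and $U$ gives $P(U\le u)=u^{(\nu-1)/2}$. Take $\mathcal E=-\frac{\nu-1}2\log U$. □

The procedure below is a randomized forward selection. Its weights are updated as in progressive mixture rules (Catoni, 2004; Audibert, 2009), but the scores are partial correlations rather than losses.

**Proposition 1** *Let $0<\epsilon\le1/10$ and $n/2\le t\le n$, and let $\theta_K\in R^m$ be given vectors. There is a linear procedure based on $t$ observations with the following property. Suppose $F$ is centered normal, $EY^2\le1+1/n$ and $L_F(R^m)\ge1/n$. Then for every probability $\rho$, with $\bar L=E_\rho L_F(\theta_K)$,*

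$$E\big(L_F(\hat\beta)-\bar L\big)_+\le(1+C\epsilon)\frac{2D(\rho\|\pi)}t+\frac{C_\epsilon}n .$$

**Proof.** We define $\hat\beta_t$ recursively for all $t\ge1$. Let $T=\lceil2/\epsilon^3\rceil$, and put

$$t'=\lceil\epsilon t\rceil,\qquad \ell=\Big\lfloor\frac{t-t'}{T+1}\Big\rfloor,\qquad s=\frac{\ell-T-1}2,\qquad p=(1-\epsilon)^2s .$$

Choose $t_\epsilon$ so that $2sT\ge(1-2\epsilon)t$ and $\ell\ge2T+4$ whenever $t\ge t_\epsilon$. For $t<t_\epsilon$ let $\hat\beta_t=0$. The assertion is trivial in that case.

For $t\ge t_\epsilon$, compute $\hat\beta_{t'}$ from the first $t'$ observations. Let $V_0$ be its span, and let $\pi_0=\pi$. From the remaining observations form $T+1$ blocks of size $\ell$. For $b=1,\dots,T$, let $\hat L_b$ be the empirical risk in block $b$, and put

$$\hat\Delta_{bK}=\log\frac{\hat L_b(V_{b-1})}{\hat L_b(V_{b-1}+R\theta_K)},\qquad \pi_b(K)=\frac{\pi_{b-1}(K)e^{p\hat\Delta_{bK}}}{A_b},$$

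where $A_b$ is the normalizing constant. Draw $K_b$ from $\pi_b$, and set $V_b=V_{b-1}+R\theta_{K_b}$. Finally, let $\hat\beta_t$ be least squares over $V_T$ in the last block.

Let $\Delta_{bK}$ be defined like $\hat\Delta_{bK}$, with $L$ in place of $\hat L_b$. Condition on everything before block $b$. The population residuals of $Y$ and of $\theta_K\cdot X$ on the regressors given by $V_{b-1}$ are independent of those regressors. If the second residual vanishes, then $\hat\Delta_{bK}=\Delta_{bK}=0$ almost surely. Otherwise the residuals form a non-singular pair, and projecting out the regressors leaves at least $\ell-T$ independent copies of it. In both cases Lemma 2 gives

$$(1-\epsilon)\hat\Delta_{bK}\le\frac{\mathcal E_{bK}}s+\frac{\Delta_{bK}}\epsilon,\qquad (1-\epsilon)\Delta_{bK}\le\hat\Delta_{bK}+\frac{\mathcal E_{bK}}{\epsilon s}, \tag{8}$$

where each $\mathcal E_{bK}$ is conditionally standard exponential.

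By the first inequality, the conditional expectation of $A_b\exp(-s\Delta_{bK_b}/\epsilon)$ is

$$\sum_K\pi_{b-1}(K)\,E\exp\big(p\hat\Delta_{bK}-s\Delta_{bK}/\epsilon\big)\le Ee^{(1-\epsilon)\mathcal E}=1/\epsilon .$$

Thus $M=\epsilon^T\prod_bA_b\exp(-s\Delta_{bK_b}/\epsilon)$ satisfies $EM\le1$.

Put $g_b=\log(L(V_b)/\bar L)$ and $D=D(\rho\|\pi)$. Then $\sum_b\Delta_{bK_b}=g_0-g_T$. By Jensen's inequality, $E_\rho\Delta_{bK}\ge g_{b-1}\ge g_T$. By (4),

$$\log\prod_bA_b=\log E_\pi\exp\Big(p\sum_b\hat\Delta_{bK}\Big)\ge p\sum_bE_\rho\hat\Delta_{bK}-D .$$

Together with the second inequality in (8), these facts yield

$$(1-\epsilon)pT\,g_T\le D+\frac s\epsilon(g_0-g_T)+H,$$

where

$$H=(\log M)_++T\log\frac1\epsilon+\frac1\epsilon\sum_bE_\rho\mathcal E_{bK}.$$

Here $H\ge0$ and $EH\le C_\epsilon$. When $g_T>0$ we may drop the term $-g_T$ on the right. By the choice of $T$, it follows that in all cases

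$$(g_T)_+\le\frac{D+H}{(1-\epsilon)^3sT}+\epsilon^2(g_0)_+ .$$

Let $\Gamma(t)=E\big(\log(L(\hat\beta_t)/\bar L)\big)_+$. By (7), the final fit adds at most $C_\epsilon/t$ to the logarithm of the risk, in expectation. Hence, for $t\ge t_\epsilon$,

$$\Gamma(t)\le a/t+\epsilon^2\Gamma(t'),\qquad a=2(1+C\epsilon)D+C_\epsilon .$$

For $t<t_\epsilon$ we have $\Gamma(t)\le\log(2n)$. Since $t'\ge\epsilon t$, induction gives

$$\Gamma(t)\le\frac a{(1-\epsilon)t}+\frac{t_\epsilon^2\log(2n)}{t^2}.$$

For $t\ge n/2$ the last term is at most $C_\epsilon/n$.

It remains to pass from ratios to differences. Since $L(V_T)\le1+1/n$,

$$(L(V_T)-\bar L)_+=L(V_T)\big(1-e^{-(g_T)_+}\big)\le(g_T)_++1/n .$$

Moreover $E(g_T)_+\le\Gamma(t)$. By (7), the non-negative difference $L(\hat\beta_t)-L(V_T)$ has expectation at most $C_\epsilon/n$. □

**Proof of Theorem 2.** It is enough to prove the bound with $1+C\epsilon$ in place of $1+\epsilon$, for $\epsilon\le1/10$. If $n<1/\epsilon$, take $\hat\beta=0$.

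Otherwise, add independent $N(0,1/n)$ noise to the responses. This raises every risk by $1/n$, so differences of risks are unchanged, and the hypotheses of Proposition 1 now hold.

Let $n_0=\lceil\epsilon n\rceil$. If $|K|+2\le n_0/2$, let $\theta_K$ be least squares over $V_K$ in the first $n_0$ observations. For larger $K$ let $\theta_K=0$. The difference $L(\theta_K)-L(V_K)$ is non-negative and has expectation at most $4(|K|+1)/n_0$. For small $K$ this is (7), and for large $K$ the difference is at most 1.

Apply Proposition 1, conditionally, to the remaining $t\ge(1-2\epsilon)n$ observations. For the probability $\rho$ of Lemma 1, (5) gives

$$E(\bar L-L(\beta))_+\le v+4(Q+1)/n_0.$$

Therefore

$$E\big(L(\hat\beta)-L(\beta)\big)_+\le(1+C\epsilon)\Big[v+\frac2nD(\rho\|\pi)\Big]+C_\epsilon\frac{Q+1}n ,$$

and (6) completes the proof. □

We turn to optimality. The next theorem shows that the cost in Theorem 2 cannot be avoided even if the entries of $\beta$ are known and only their order is not.

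**Theorem 3** *For every $0<\epsilon\le1/10$ there is $0<\eta<1$ with the following property. Given $\beta\in R^m$, centered at its median, let*

$$\psi=\min\Big\{\epsilon,\ \sum_{j\le\eta m}\phi(y_j,\lambda_j)\Big\}.$$

*For every procedure $\hat f$, linear or not, there are $F\in\mathcal F^n$ and a rearrangement $\beta'$ of $\beta$ such that*

$$EL_F(\hat f)-L_F(\beta')\ge\Big(\frac1{1+\lambda_1^2}-9\epsilon\Big)\psi-\frac1n .$$

The proof hides useful variables among useless ones. Fix finitely many integers $N_i\ge2$ and numbers $r_i\in(0,1)$. Let the indices $J_i$ be independent, with $J_i$ uniform on $\{1,\dots,N_i\}$. Given $J=(J_i)$, define an array $W=(W_{il})$, $l\le N_i$, by

$$W_{iJ_i}=r_iY+\sqrt{1-r_i^2}\;\zeta_{iJ_i},\qquad W_{il}=\zeta_{il}\quad(l\ne J_i), \tag{9}$$

where $Y$ and all the $\zeta_{il}$ are independent standard normal variables.

**Lemma 3** *Given $J$, let the sample $\mathcal S$ consist of $n$ independent copies of (9), and let $(Y,W)$ be a further copy. If $(1-r_i^2)^{-n/2}\le N_i^{1-2\epsilon}$ for all $i$, then the mutual information $I$ between $Y$ and $(W,\mathcal S)$ satisfies*

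$$I\le\sum_i\frac{r_i^2}{1-r_i^2}\,N_i^{-\epsilon^2}.$$

**Proof.** Let $E_0$ denote expectation when all the observed variables are independent standard normal. Let $\Lambda_i$ be the likelihood ratio of a standard normal pair with correlation $r_i$ to an independent pair. A Gaussian integral gives, for $0<\delta\le1$,

$$E_0\Lambda_i^{1+\delta}=(1-r_i^2)^{-\delta/2}(1-\delta^2r_i^2)^{-1/2}\le(1-r_i^2)^{-\delta(1+\delta)/2}. \tag{10}$$

Let $\Lambda_{il}^{(n)}$ be the product of $\Lambda_i(Y,W_{il})$ over the sample. Given $\mathcal S$, the $J_i$ are independent, with posterior probabilities $p_{il}$ proportional to $\Lambda_{il}^{(n)}$. By (10),

$$E\sum_lp_{il}^2\le E\max_lp_{il}=\frac{E_0\max_l\Lambda_{il}^{(n)}}{N_i}\le\frac{\big[N_i(E_0\Lambda_i^{1+\epsilon})^n\big]^{1/(1+\epsilon)}}{N_i}\le N_i^{-\frac\epsilon{1+\epsilon}+\epsilon(1-2\epsilon)}\le N_i^{-\epsilon^2}.$$

The new response $Y$ is independent of $\mathcal S$. Given $(Y,\mathcal S)$, the rows of $W$ are independent, and row $i$ has density $\sum_lp_{il}\Lambda_i(Y,W_{il})$ relative to the standard normal law. Hence $I$ is at most the sum of the expected Kullback–Leibler divergences of the rows from that law.

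Bound each divergence by the $\chi^2$ divergence. The cross terms vanish, so row $i$ contributes at most $(E_0\Lambda_i^2-1)\,E\sum_lp_{il}^2$. Finally, $E_0\Lambda_i^2-1=r_i^2/(1-r_i^2)$. □

The entries of $\beta$ are arbitrary, and none of them need vanish. We must therefore show that some rearrangement of $\beta$ can use the hidden variables while nearly ignoring the others.

**Lemma 4** *Suppose $y_h>0$. Let the non-empty sets $I_i$ partition $\{1,\dots,h\}$, and suppose that $N_i\ge2$,*

$$\sum_i|I_i|N_i\le m/8,\qquad 0\le u_i\le\sum_{j\in I_i}y_j .$$

*There is a map $W\mapsto X\in R^m$, not depending on $J$, in which each $X_j$ is an entry of $W$ times a constant in $[-1,1]$, with the following property. For every $J$, some rearrangement $\beta^J$ of $\beta$ satisfies*

$$\beta^J\cdot X=\sum_iu_iW_{iJ_i}+\sum_i\sum_{l\ne J_i}v_{il}W_{il},\qquad \sum_{i,l}v_{il}^2\le\frac8m\sum_iu_i^2 .$$

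**Proof.** The hypotheses imply $h\le m/16$. At least $m/2$ entries of $\beta$ lie on each side of the median, ties included. We can therefore give each of the $h$ most distant entries its own partner, taken from the other entries and lying weakly on the opposite side. The $j$-th of these *wide* pairs has difference $d_j\ge y_j$.

The remaining entries are within $y_h$ of the median. Sort them and pair neighbors. This yields at least $3m/8$ pairs, whose differences add up to at most $2y_h$. Hence at least $m/8$ of them have difference at most $8y_h/m$. Call these pairs *narrow*.

To each $(i,l)$ allot $|I_i|$ pairs of coordinates of $X$. The two coordinates of such a pair are set equal to $\gamma_iW_{il}$ and $-\gamma_iW_{il}$, where

$$\gamma_i=u_i\Big/\sum_{j\in I_i}d_j\le1.$$

All other coordinates of $X$ are zero.

Given $J$, place the wide pairs with indices in $I_i$ on the coordinates allotted to $(i,J_i)$, with the larger entry on the coordinate $\gamma_iW_{iJ_i}$. Fill the other allotted coordinates with narrow pairs, and put the unused entries on the zero coordinates. The coefficient of $W_{iJ_i}$ is then $u_i$, and

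$$|v_{il}|\le8\gamma_i|I_i|y_h/m\le8u_i/m.$$

Since $N_i\le m/8$, the bound follows. □

**Proof of Theorem 3.** Throughout, $\eta$ is small enough in terms of $\epsilon$. Let $h$ be the number of indices $j\le\eta m$ with $y_j>0$. If $h=0$, take $X=0$. Otherwise $m\ge1/\eta$, so $8/m\le\epsilon$. Multiply the $y_j$ by a common factor in $(0,1]$ to obtain numbers $x_j\le y_j$ with

$$\sum_{j\le h}\phi(x_j,\lambda_j)=\psi.$$

*Grouping.* Cut $\{1,\dots,h\}$ into consecutive groups $I_i$. A group that starts at $a$ ends at the first $j$ for which

$$x_a+\dots+x_j\ge\epsilon\lambda_a,\qquad\text{or}\qquad w_{j+1}<(1-\epsilon)w_a,\qquad\text{or}\qquad j=h .$$

Call the group *full* if the first condition holds. Let $a_i$ be the start of $I_i$, and put

$$\mu_i=\lambda_{a_i},\qquad t_i=\sum_{j\in I_i}x_j,\qquad \Phi=\sum_i\phi(t_i,\mu_i).$$

On $I_i$ we have $(1-\epsilon)\mu_i^2\le\lambda_j^2\le\mu_i^2$. If $I_i$ is not a singleton, then $t_i\le2\epsilon\mu_i$, because the $x_j$ decrease. In that case $\phi(t_i,\mu_i)\ge2(1-\epsilon)t_i\mu_i$. By (3) and subadditivity,

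$$(1-\epsilon)\psi\le\Phi\le2\psi. \tag{11}$$

*The distributions.* Take

$$N_i=\lceil e^{(1-2\epsilon)w_{a_i}}\rceil,\qquad r_i^2=1-e^{-(1-4\epsilon)\mu_i^2},\qquad u_i=\min(t_i,r_i).$$

The hypothesis of Lemma 3 holds, since $1-4\epsilon\le(1-2\epsilon)^2$. So do those of Lemma 4, since

$$\sum_i|I_i|N_i\le2\sum_{j\le\eta m}(em/j)^{1-\epsilon}\le2em\,\eta^\epsilon/\epsilon\le m/8 .$$

Let $F_J\in\mathcal F^n$ be the distribution of $(Y,X)$ given by (9) and Lemma 4. As $\mu_i^2\le\lambda_1^2\le2$,

$$\frac{1-4\epsilon}{1+\lambda_1^2}\,\mu_i^2\le r_i^2\le\mu_i^2,\qquad \frac{r_i^2}{1-r_i^2}\le4\mu_i^2 . \tag{12}$$

*The risk of $\beta^J$.* Put

$$G=\sum_i(2u_ir_i-u_i^2)=\sum_i\phi(t_i,r_i).$$

Then $\sum u_i^2\le\sum u_ir_i\le G\le\Phi\le2\epsilon$. Therefore

$$L_{F_J}(\beta^J)\le\Big(1-\sum u_ir_i\Big)^2+\Big(1+\frac8m\Big)\sum u_i^2\le1-G+G^2+\frac{8G}m\le1-(1-3\epsilon)G .$$

By (3), (11) and (12),

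$$(1-3\epsilon)G\ge\Big(\frac1{1+\lambda_1^2}-8\epsilon\Big)\psi. \tag{13}$$

*The risk of the procedure.* Lemma 3 and (12) give

$$2I\le8\sum_i\mu_i^2e^{-\epsilon^2w_{a_i}/2},$$

and every $w_{a_i}$ is at least $\log(1/\eta)$. For a full group, $\mu_i^2\le\phi(t_i,\mu_i)/\epsilon$. Thus the full groups contribute at most $16\eta^{\epsilon^2/2}\psi/\epsilon\le\epsilon\psi$.

For the other groups, the values $w_{a_i}$ differ from one another by at least $\epsilon\log(1/\eta)\ge1$. They contribute $(16/n)\sum w_{a_i}e^{-\epsilon^2w_{a_i}/2}$, which is at most $1/n$ for small $\eta$. Hence

$$2I\le\epsilon\psi+1/n. \tag{14}$$

Since $Y$ is standard normal, any function of $(W,\mathcal S)$ and of independent randomization predicts it with mean squared error at least $e^{-2I}\ge1-2I$. So the average of $EL_{F_J}(\hat f)$ over $J$ is at least $1-2I$. By (13) and (14), some $J$ gives the stated bound. □

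## 4 Characterization of the sets that admit persistent procedures

Call a sequence $B^n$ *thin* if, for every fixed $\eta>0$,

$$\sup_{\beta\in B^n}\sum_{j>\eta m}\phi(y_j,\lambda_j)=o(\Psi(B^n)).$$

This holds, for instance, whenever the members of $B^n$ have $o(m)$ non-zero entries. Their number may be far larger than $n$.

**Theorem 4** *(i) For every symmetric set $B$,*

$$c_0\min\{1,\Psi(B)\}-\frac Cn\le R_n(B)\le C\min\Big\{1,\Psi(B)+\frac1n\Big\}.$$

*(ii) Suppose that the sets $B^n$ are symmetric and thin, $\log m=o(n)$, $\Psi(B^n)\to0$ and $n\Psi(B^n)\to\infty$. Then*

$$R_n(B^n)=(1+o(1))\sup_{\beta\in B^n}\sum_{j=1}^m\big[\lambda_j^2-(\lambda_j-y_j)_+^2\big].$$

**Proof.** (i) The upper bound follows from Theorem 2 and from the choice $\hat f=0$.

For the lower bound, use Theorem 3 with $\epsilon=1/72$, and recall that $\lambda_1^2\le2$. If $m\ge1/\eta$, the monotonicity of the terms in (1) gives

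$$\sum_{j\le\eta m}\phi(y_j,\lambda_j)\ge\eta\Psi(\beta)/2.$$

If $m<1/\eta$, then $\Psi(B)\le C/n$, while $R_n(B)\ge0$ because $X=0$ is allowed.

(ii) For fixed $\epsilon$ and $\eta$, Theorem 2 and thinness give

$$\limsup R_n(B^n)/\Psi(B^n)\le1+\epsilon+C_\epsilon/\log(1/\eta).$$

Let $\eta\to0$, and then $\epsilon\to0$. Since $\lambda_1\to0$, Theorem 3 and thinness show that the lower limit is at least $1-9\epsilon$, for every small $\epsilon$. □

**Remark 3** For vectors with at most $k=o(m)$ non-zero entries, the formula reduces to $2k\log(m/k)/n$, provided this tends to zero.

As another example, take $m=n^\alpha$ and $B^n=\{\sum|\beta_j|^q\le n^{\gamma-q/2}\}$, where $0<q\le1$ and $0<\gamma<1$. Then

$$R_n(B^n)\sim c_q\,n^{\gamma-1}\big[2(\alpha-\gamma)\log n\big]^{1-q/2},\qquad c_q=\sup_{0<u\le1}u^{1-q}(2-u).$$

For the upper bound, use Theorem 2 with $c=0$ and the inequality $\phi(y,\lambda)\le c_qy^q\lambda^{2-q}$. The terms with $j\le n^\gamma/\log^2n$ or $j>\eta m$ are negligible. For the lower bound, apply Theorem 3 to a vector whose non-zero entries are equal. In the correctly specified orthogonal model, the constant corresponding to $c_q$ is 1 (Donoho and Johnstone, 1994).

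**Theorem 5** *Let $m=n^\alpha$, $\alpha>1$, and let the sets $B^n$ be symmetric and contain $0$. The following are equivalent.*

*(a) Some sequence of procedures, linear or not, is persistent with respect to $B^n$.*

*(b) Least squares over $B^n$ is persistent.*

*(c) $\Psi(B^n)\to0$.*

*(d) There is a sequence $\delta_n\to0$ such that every $\beta\in B^n$ equals $c\mathbf 1+\beta'+\beta''$, where $c\in R$, the vector $\beta'$ has at most $\delta_nn/\log n$ non-zero entries, and $\|\beta''\|_*\le\delta_n\sqrt n$.*

*The procedure of Theorem 2, with any fixed $\epsilon$, is persistent with respect to all such sequences. The assumption $0\in B^n$ is needed only for (b).*

**Proof.** Theorem 1 shows that (c) implies (b), and (b) clearly implies (a).

Assume (a), and truncate $\hat f$ to $[-M,M]$. The new risk is at most $(1+M)^2$, and it exceeds the old one by at most $E(|Y|-M)_+^2$. Hence $\limsup R_n(B^n)\le E(|\zeta|-M)_+^2$, where $\zeta$ is standard normal. Letting $M\to\infty$ and applying Theorem 4(i) gives (c).

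Assume (c). For $\beta\in B^n$, let $c$ be the median. Let $k$ be the last index with $y_k\ge\lambda_k$, and $k=0$ if there is none. If $k\ge1$, monotonicity gives $k\lambda_k^2\le\Psi(\beta)$. Thus $k\le n$ for large $n$, and consequently

$$k\le\frac{n\,\Psi(\beta)}{2(\alpha-1)\log n}.$$

Let $\beta'$ consist of the $k$ entries of $\beta-c\mathbf 1$ that are largest in absolute value, and let $\beta''$ consist of the rest. For $j>k$, the ratio $\lambda_{j-k}/\lambda_j$ is bounded by a constant $C_\alpha$. Indeed, it is at most 2 if $j>2k$, and at most $\lambda_1/\lambda_{2n}$ otherwise. By (3),

$$\sqrt{2/n}\,\|\beta''\|_*=\sum_{j>k}\lambda_{j-k}y_j\le C_\alpha\Psi(\beta).$$

This proves (d).

Assume (d), and let $k$ be the number of non-zero entries of $\beta'$. With the center $c$ from (d), we have $y_{k+j}\le|\beta''|_{(j)}$. So, by (3),

$$\Psi_c(\beta)\le k\lambda_1^2+2\sqrt{2/n}\,\|\beta''\|_*\to0 \tag{15}$$

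uniformly on $B^n$. Theorem 2 now gives (a), and also the assertion about its procedure. □

The lower bounds can also be read as statements about procedures and penalties.

**Corollary 1** *Suppose a procedure satisfies*

$$EL_F(\hat f)\le L_F(\beta)+P(\beta)\qquad\text{for all }\beta\in R^m,\ F\in\mathcal F^n,$$

*where $P$ is invariant under rearrangements. Then, for every $\beta$,*

$$P(\beta)\ge c_0\min\{1,\Psi(\beta)\}-C/n.$$

*Moreover, $P(\beta^n)\ge(1-o(1))\Psi(\beta^n)$ whenever the sets of rearrangements of $\beta^n$ satisfy the assumptions of Theorem 4(ii).*

**Proof.** $P(\beta)$ bounds the minimax regret of the set of rearrangements of $\beta$. □

If a procedure commutes with relabeling of the variables, the corollary applies to $P(\beta)=\sup_F[EL_F(\hat f)-L_F(\beta)]$. This covers ridge regression, the Lasso, random forests, and fully connected networks with exchangeable initialization, with any tuning rule that respects the symmetry. Every linear predictor that such a method is guaranteed to match asymptotically is also matched by the procedure of Theorem 2.

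In Section 3 of Greenshtein and Ritov (2004), the variances of the explanatory variables are unrestricted. There the $l_1$ part of the decomposition disappears.

**Corollary 2** *Let $m=n^\alpha$, $\alpha>1$, and let $\mathcal F^n$ consist of all centered normal distributions with $EY^2\le1$. Symmetric sets $B^n$ admit a persistent procedure if and only if, uniformly over $\beta\in B^n$, all but $o(n/\log n)$ entries of $\beta$ are equal.*

**Proof.** Let $k$ be the largest number of entries that differ from the median, over $\beta\in B^n$. As $t\to\infty$, $\Psi(tB^n)$ increases to $\sum_{j\le k}\lambda_j^2$. This sum tends to zero exactly when $k=o(n/\log n)$.

Replacing $(X,\beta)$ by $(X/t,t\beta)$ changes neither the risks nor the predictions made by the procedure of Theorem 2. Taking $t$ so large that **N** holds gives sufficiency. The same scaling shows that the present minimax regret is at least that of $tB^n$ under **N**, for every $t$. Necessity follows from Theorem 4(i) and the truncation used in Theorem 5. □

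Finally, normality is not the reason for the characterization. Consider the family that appears in the two open problems of Greenshtein and Ritov (2004).

**Theorem 6** *Let $\mathcal F^n$ consist of all distributions with $|Y|\le1$ and $|X_j|\le1$ for all $j$. Then Theorem 4(i) remains true, and so does the equivalence of (a), (c) and (d) in Theorem 5.*

**Proof.** For the upper bound we use two known results, both valid for every distribution with $|Y|\le1$.

First, from $t$ observations and $d$ regressors one can construct a non-linear predictor whose expected risk exceeds that of the best linear one by at most $Cd/t$ (Forster and Warmuth, 2002; see also Mourtada, Vaškevičius and Zhivotovskiy, 2022).

Second, let $f_K$ be functions with values in $[-1,1]$. The progressive mixture rule with prior $\pi$, based on $t$ observations, has values in $[-1,1]$. For every $\rho$, its expected risk is at most $E_\rho L(f_K)+CD(\rho\|\pi)/t$ (Catoni, 2004; Audibert, 2009).

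Apply the first result to each $V_K$ on one half of the sample, and truncate to $[-1,1]$. Apply the second on the other half. By Lemma 1,

$$EL(\hat f)\le L(\beta)+C\big(\Psi_c(\beta)+1/n\big)\qquad\text{for all }\beta,c. \tag{16}$$

For the lower bound, repeat the proof of Theorem 3 with two changes. Replace $Y$ and all the $W_{il}$ by their signs, and use $u_i/2$ in Lemma 4. A normal correlation $r\ge0$ becomes $(2/\pi)\arcsin r\in[r/2,r]$. Hence

$$L_{F_J}(\beta^J)\le1-\tfrac14\big(G-G^2-8G/m\big).$$

By data processing and Pinsker's inequality, every procedure predicts the sign of $Y$ with mean squared error at least $1-2I$. By (13) and (14), the regret is at least

$$\tfrac14\big[(1+\lambda_1^2)^{-1}-12\epsilon\big]\psi-1/n.$$

With $\epsilon=1/72$, Theorem 4(i) follows as before. So do the implications from (a) to (c) and from (c) to (d).

If (d) holds, apply the procedure in (16) to $s$ disjoint subsamples of equal size, and average the predictors. Their risks are independent and lie in $[0,4]$. By (3), each has expectation at most $L(\beta)+Cs(\Psi_c(\beta)+1/n)$. If $s\to\infty$ slowly enough, then (15), convexity and Chebyshev's inequality give (a). □

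**Remark 4** Non-linear predictors cannot be dispensed with in Theorem 6. Over bounded distributions, no linear procedure has vanishing regret even for $m=1$ and $B=R$ (Shamir, 2015).

## 5 Concluding Remarks

If the variables are treated alike and nothing is assumed about their correlations, the linear predictors that can be matched are determined by the single index $\Psi$. The $j$-th largest deviation from the median costs about $2\lambda_jy_j$ while it is small, and $\lambda_j^2$ once it exceeds $\lambda_j$. The two costs correspond to the $l_1$ constraint and to variable selection. No symmetric restriction has a smaller cost, and one procedure pays these costs without knowing which restriction is appropriate. A better guarantee must come from information about particular variables or about their joint distribution.

Three matters remain open. We have the exact constant only for thin sets whose regret tends to zero; in the other cases Theorem 4 gives the order. For bounded entries we have not characterized the sets that admit persistent linear procedures. Finally, the procedure of Theorem 2 maintains weights on all subsets of variables. For convex symmetric sets containing $0$, Theorem 5(b) provides a convex program that is persistent whenever any procedure is, but we do not claim an efficient procedure for general symmetric sets.
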